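\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,mathtools,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Epl}{E^{\mathrm{pl}}}
\newcommand{\Eray}{E^{\mathrm{ray}}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Irregular Sampling of the Cone-Beam Transform:\\ A Sharp Density Condition for the Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

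\begin{abstract}
We determine the asymptotic resolution limit of fan-beam and cone-beam tomography from arbitrary finite sets of sources. The object lies in a compact convex set, the sources lie in a compact set disjoint from it, and each view is untruncated and measured continuously. We introduce a density that counts sources in thin wedges and prove that it is the exact threshold for uniformly stable reconstruction, up to an arbitrarily small enlargement of the object and the band. This holds in a data norm that counts each measured plane once. In the $L^2$-norm of the raw views the condition is always sufficient, and it is necessary for sources that follow a curve with a continuous positive density. We evaluate the threshold for a circle, where half the classical number of views suffices, and for a long helix of moderate pitch.
\end{abstract}

\section{Introduction}
A CT scanner records views from finitely many source positions. Up to which frequency do these views determine the object stably? For a continuous source curve, Tuy's condition asks that every plane through the object meet the curve~\cite{Tuy83}. A finite set never satisfies it. One would like a replacement that contains the bandwidth, in the way that Beurling's density theorem replaces the Nyquist condition for irregular samples on the line.

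Wiese and Demaret~\cite{WD13} proposed to describe the resolution of a CT scan by such density theorems. They obtained sufficient conditions for parallel beams in the plane, product grids, and bandpass functions whose angular dependence is finite dimensional. Here we treat all square-integrable objects in a compact convex set in two or three dimensions, and arbitrary sources in a compact set outside it. We assume complete views, so that only the sources are discrete, and we let the bandwidth tend to infinity.

The condition that we find reads informally as follows. \emph{For every point $x$ of the object and every plane through $x$, there must be a thin wedge along the plane, with its edge outside the object, which contains more sources than its thickness at $x$ measured in wavelengths.} Theorem~\ref{thm:main} shows that, with a small margin in support and bandwidth, this is necessary and sufficient for stability when each measured plane is counted once. It is also sufficient in the $L^2$-norm of the raw views. For sources with a continuous positive density on a curve, it is necessary in that norm too, and it reduces to a finite dimensional extremal problem.

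Two cases can be solved in closed form. Asymptotically, $N$ equispaced views on a circle of radius $r$ resolve a concentric disc of radius $\rho$ up to the angular frequency $N(1/\rho+1/r)$. This is twice the classical value. For a sufficiently long helix of radius $r$ and pitch $2\pi h$, with $h\le r/3$ and $N$ views per turn, the limit for a centered ball or finite cylinder of radius $\rho$ is
\begin{equation}\label{eq:helix}
\frac{N}{2h}\Bigl(1+\frac r\rho\Bigr)\frac{\sqrt{1+\kappa_*^2h^2/r^2}}{1+\kappa_*},
\qquad \kappa_*\coloneqq-\Bigl(\min_{t>0}\frac{\sin t}{t}\Bigr)^{-1}=4.603\ldots
\end{equation}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:density} defines stability and the density. In Section~\ref{sec:zeros} we study bandlimited functions that vanish on the hyperplanes associated with the sources. This leads to the general sampling theorem in Section~\ref{sec:main}, which we apply to source curves in Section~\ref{sec:curves}.

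\section{Motivation and Related Work}\label{sec:related}
The classical sampling theory of CT bounds the essential spectrum of the data and packs translates of it along a lattice. This was done for parallel beams in~\cite{RL81}, for fan beams in~\cite{Nat93,Far06}, and for helical geometries in~\cite{DRGK04,BF14}. For fan beams and bandwidth $\Omega$, the standard lattice has $2\Omega r\rho/(r+\rho)$ sources. Stefanov~\cite{Ste18,Ste22} and Monard and Stefanov~\cite{MS21} developed a semiclassical form of this theory, and we adopt their high-frequency asymptotics. Packing arguments need a lattice, and they aim at interpolating the data. The object may be determined by fewer views, because a line or plane can be seen from several parts of the source curve. Izen, Rohler and Sastry~\cite{IRS05} used this redundancy against undersampling of the detector.

Cone-beam tomography with arbitrary discrete sources has been studied through the cross-talk matrix~\cite{BG94} and through measures of how nearly Tuy's condition holds~\cite{NCD97,CN20,SM26}. Recent resolution estimates~\cite{WF26} use Crowther's parallel-beam criterion. To our knowledge, no necessary and sufficient density condition was known for such source sets, nor was the exact threshold known for a helix.

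Our method owes two ideas to Beurling~\cite{Beu89}: stability is tested on weak limits, and uniqueness on a weak limit is decided by counting zeros. We pass to separated subsets as in Jaffard's theorem~\cite{Jaf91}. The closest uses of these ideas in several variables concern sampling on curves and hypersurfaces~\cite{JNR18,RUZ23,JM22}. In particular, \cite{RUZ23} characterizes the sampling sets of parallel lines for convex spectra, and \cite{JM22} gives a sufficient surface density. Our limit problem has hyperplanes in arbitrarily many directions and a truncated cone as its spectrum.

\section{Sampling Sequences and Their Densities}\label{sec:density}
Throughout, $d\in\{2,3\}$ and a plane is an affine hyperplane of $\R^d$. We fix a nonempty compact convex set $K$, with closed $\eps$-neighborhoods $K_\eps$, and a compact set $\Gamma$ disjoint from $K$. A scan is a sequence $\A=(A_n)$ of finite subsets of $\Gamma$. We write $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$, $\jb z=(1+|z|^2)^{1/2}$ and $t_\pm=\max(\pm t,0)$.

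Let $V$ be the space of real affine functions $p(x)=s-\omega\cdot x$, identified with $\R^{d+1}$ through $(\omega,s)$. We call $p$ \emph{normalized} if $|\omega|=1$. For a Schwartz function $f$ put
\begin{equation*}
\D_af(y)=\int_0^\infty f(a+ty)\,dt,\qquad
\G f(p)=\int_0^\infty\sigma^{d-2}\hat f(\sigma\omega)e^{i\sigma s}\,d\sigma .
\end{equation*}
These functions are homogeneous of degrees $-1$ and $1-d$. The first is the view from $a$. The second is a filtered version of the Radon transform $\mathcal Rf$, since for normalized $p$ the Fourier slice theorem gives
\begin{equation}\label{eq:radon}
\G f(p)+(-1)^d\G f(-p)=2\pi(-i\partial_s)^{d-2}\mathcal Rf(\omega,s).
\end{equation}
The substitution $t=1/\sigma$ gives Tuy's identity~\cite{Tuy83}, in the sense of tempered distributions:
\begin{equation}\label{eq:tuy}
\widehat{\D_af}(\omega)=\G f(\omega,a\cdot\omega)\eqqcolon\G_af(\omega).
\end{equation}
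Thus the view from $a$ measures $\G f$ on the planes through $a$.

\begin{definition}[Sampling]\label{def:sampling}
The ray energy and the plane energy of the data are
\begin{align*}
\Eray_n(f)&=\sum_{a\in A_n}\|\D_af\|_{L^2(\Sph^{d-1})}^2,\\
\Epl_n(f)&=n^{3-d}\int_{\Sph^{d-1}}\int_\R\max\bigl\{|\G_af(\omega)|^2: a\in A_n,\ |a\cdot\omega-s|\le 1/n\bigr\}\,ds\,d\omega,
\end{align*}
where $\max\emptyset=0$. For $b>0$, we say that $\A$ is \emph{sampling for $(K,b)$} in the energy $E_n$ if there are $\eps>0$ with $K_\eps\cap\Gamma=\emptyset$ and $C<\infty$ such that
\begin{equation}\label{eq:sampling}
\|f\|_{L^2}^2\le C E_n(f)+C\int_{|\xi|>(b+\eps)n}|\hat f(\xi)|^2\,d\xi
\end{equation}
for all large $n$ and all smooth $f$ supported in $K_\eps$.
\end{definition}

The last term takes the place of a bandlimit, which a compactly supported function cannot have. The maximum in $\Epl_n$ prevents many nearly identical measurements of one plane from adding up. For $d=2$, the map $\D_af\mapsto\G_af$ multiplies the $k$th Fourier coefficient on the circle by $2\pi(-i)^{|k|}$. Replacing the maximum by a sum therefore gives
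\begin{equation}\label{eq:compare}
\Epl_n(f)\le8\pi^2\Eray_n(f)\qquad(d=2).
\end{equation}

To count the sources near a plane, we stretch its normal direction. For $p,\ell_1,\ell_2\in V$ define the stretched source set and the wedge
\begin{equation*}
Y_n(p)=\{(a,-np(a)):a\in A_n\},\qquad
W(\ell_1,\ell_2)=\{(a,\tau)\in\Gamma\times\R:\ell_1(a)<\tau<\ell_2(a)\}.
\end{equation*}
We call $\tau$ the height of $(a,\tau)$. Let $\#_\eta Y$ be the largest cardinality of an $\eta$-separated subset of $Y$.

\begin{definition}[Wedge density]\label{def:density}
For $0<\eps\le1$, let $\W_\eps$ consist of the pairs $(\ell_1,\ell_2)$ with $|\ell_1|,|\ell_2|\le1/\eps$ and $\ell_2-\ell_1\ge\eps$ on $K_\eps$. Put
\begin{equation*}
D_\eps=\liminf_{T\to\infty}\ \lim_{\eta\to0}\ \liminf_{n\to\infty}\ \inf_{p,x}\ \sup_{(\ell_1,\ell_2)\in\W_\eps}
\frac{\#_\eta\bigl(Y_n(p)\cap W(T\ell_1,T\ell_2)\bigr)}{T(\ell_2-\ell_1)(x)},
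\end{equation*}
where $p$ is normalized, $x\in K_\eps$ and $p(x)=0$. This quantity does not decrease as $\eps\downarrow0$. Its limit $D_w=D_w(\A,K)$ is the \emph{wedge density}.
\end{definition}

Before stretching, the wedge has thickness about $T(\ell_2-\ell_1)(x)/n$ at $x$, and the wavelength is $2\pi/(bn)$. So $2\pi D_w>b$ is the condition stated in the introduction.

We next express $D_w$ through weak limits. Closed sets $Y_j\subset\Gamma\times\R$ converge to $Y$ if every point of $Y$ is the limit of a sequence $y_j\in Y_j$ and every accumulation point of such a sequence lies in $Y$. This topology is compact and metrizable. Convergence of measures is vague convergence. We write
\begin{equation*}
Y-\ell=\{(a,\tau-\ell(a)):(a,\tau)\in Y\},\qquad
\nu(Y,T)=\frac1T\sum_{(a,\tau)\in Y}\delta_{(a,\tau/T)}.
\end{equation*}

\begin{definition}[Limits]
Let $P=\{p=0\}$ with $p$ normalized. A \emph{limit set at $P$} is a limit of sets $Y_{n_j}(p_j)$ with $n_j\to\infty$ and $p_j\to p$. A finite measure $\mu$ on $\Gamma$ is a \emph{local distribution at $P$} if $\nu(Y_k,T_k)\to\mu\otimes dt$ for some $T_k\to\infty$ and limit sets $Y_k$ at planes $P_k\to P$. For a compact convex set $Q$ and $x\in Q$, put
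\begin{equation*}
B_Q(\mu,x)=\sup\Bigl\{\frac1{\ell(x)}\int\ell_+\,d\mu:\ \ell\in V,\ \ell>0\text{ on }Q\Bigr\}.
\end{equation*}
\end{definition}

Normalizing the $p_j$ does not change a limit set, and a local distribution at $P$ is carried by $P$. The family of limit sets is closed under limits, by a diagonal argument. It is also closed under $Y\mapsto Y-\ell$, because $Y_n(p)-\ell=Y_n(p+\ell/n)$.

For a measure $\nu$ on $\Gamma\times\R$, let $\nu^{c,\lambda}$ be $1/\lambda$ times its image under $(a,t)\mapsto(a,(t-c)/\lambda)$. Then
\begin{equation}\label{eq:rescale}
\nu(Y,T)^{c,\lambda}=\nu(Y-cT,\lambda T).
\end{equation}

\begin{lemma}\label{lem:tangent}
Let $\nu$ be a Radon measure on $\Gamma\times\R$. For almost every $c$ there is a finite measure $\mu_c$ with $\nu^{c,\lambda}\to\mu_c\otimes dt$ as $\lambda\to0$. Moreover, $\int_I\mu_c(\Gamma)\,dc\le\nu(\Gamma\times I)$ for open intervals $I$.
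\end{lemma}
\begin{proof}
Take a countable dense set of nonnegative continuous functions $g$ on $\Gamma$, including $1$. At almost every $c$, the distribution functions $F_g$ of all the measures $I\mapsto\int_{\Gamma\times I}g\,d\nu$ are differentiable. There, $\int_{\Gamma\times I}g\,d\nu^{c,\lambda}\to|I|F_g'(c)$ for bounded intervals $I$. This gives the convergence, with $\int g\,d\mu_c=F_g'(c)$. The inequality is the usual one for the derivative of the monotone function $F_1$.
\end{proof}

\begin{proposition}\label{prop:density}
\leavevmode
\begin{enumerate}[(i)]
\item If $\mu$ is a local distribution at $P$, $\eps\le1/2$ and $x\in K_\eps\cap P$, then $D_{2\eps}\le B_{K_\eps}(\mu,x)$.
\item If $D_w<\infty$, there are a plane $P$, a local distribution $\mu$ at $P$ and $x\in K\cap P$ with $B_K(\mu,x)\le D_w$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $\nu_k=\nu(Y_k,T_k)\to\mu\otimes dt$, and choose $x_k\in P_k$ with $x_k\to x$. For large $k$, the point $x_k$ is interior to $K_{2\eps}$. In Definition~\ref{def:density} take $T=T_k$, the planes that define $Y_k$, and points on them tending to $x_k$. The set $\W_{2\eps}$ is compact, and bounded $\eta$-separated sets keep their cardinality in the limit. Hence the expression after $\liminf_T$ is at most
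\begin{equation*}
\sup_{\W_{2\eps}}\ \nu_k\{(a,t):\ell_1(a)\le t\le\ell_2(a)\}\big/(\ell_2-\ell_1)(x_k).
\end{equation*}
By compactness again, its upper limit as $k\to\infty$ is at most $\sup_{\W_{2\eps}}\int(\ell_2-\ell_1)_+d\mu/(\ell_2-\ell_1)(x)\le B_{K_\eps}(\mu,x)$.

(ii) Since $D_{1/k}\le D_w$, there is $T_k\ge k$ with the following property. For each $\eta=1/j$, there are $n_j\ge j$, a plane and a point at which the supremum over $\W_{1/k}$ is less than $D_w+1/k$. Along a subsequence in $j$ we obtain a limit set $Y_k$ at a plane $P_k$ and a point $x_k\in K_{1/k}\cap P_k$. Every finite subset of $Y_k$ in an open wedge is a limit of $1/j$-separated subsets of the stretched source sets in that wedge. So $\nu_k=\nu(Y_k,T_k)$ satisfies
\begin{equation*}
\nu_k(W(\ell_1,\ell_2))\le(D_w+1/k)(\ell_2-\ell_1)(x_k),\qquad(\ell_1,\ell_2)\in\W_{1/k}.
\end{equation*}
Constant pairs show that the $\nu_k$ are eventually bounded on each compact set. Along a subsequence, $\nu_k\to\nu$, $P_k\to P$ and $x_k\to x\in K\cap P$. Then
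\begin{equation*}
\nu(W(\ell_1,\ell_2))\le D_w\,(\ell_2-\ell_1)(x)\qquad\text{whenever }\ell_2>\ell_1\text{ on }K.
\end{equation*}
This property passes to $\nu^{c,\lambda}$, and to a limit $\mu\otimes dt$ from Lemma~\ref{lem:tangent}. The pairs $(0,\ell)$ give $B_K(\mu,x)\le D_w$. By~\eqref{eq:rescale} and a diagonal argument, $\mu$ is a local distribution at $P$.
\end{proof}

\section{Bandlimited Functions Vanishing on Hyperplanes}\label{sec:zeros}
At scale $1/n$, the function $\G f$ resembles a superposition of the exponentials $z\mapsto e^{i\sigma z(x)}$ on $V$. We regard $\delta_x$ as the functional $z\mapsto z(x)$. For a nonempty compact convex set $Q$, define the truncated cone and its support function
\begin{equation*}
C_b(Q)=\{\sigma\delta_x:0\le\sigma\le b,\ x\in Q\}\subset V^*,\qquad
\Phi(\ell)=b\max_Q\ell_+ .
\end{equation*}
By the Paley-Wiener-Schwartz theorem, a tempered distribution $U$ on $V$ has spectrum in $C_b(Q)$ exactly if it extends to an entire function on $V_\C$ with $|U(z)|\le C\jb z^Me^{\Phi(-\im z)}$ for some $C,M$. We say that $U$ \emph{annihilates} $Y\subset\Gamma\times\R$ if it vanishes on the hyperplane $\{z:z(a)=\tau\}$ for every $(a,\tau)\in Y$. Vanishing on the real hyperplane implies vanishing on the complex one.

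We use three classical facts; see~\cite[Ch.~III--IV]{Hor94} and~\cite{Lev96}. We abbreviate plurisubharmonic to psh.
\begin{enumerate}[(a)]
\item A sequence of psh functions on a domain that is locally bounded above, and bounded at one point, has a subsequence converging in $L^1_{\rm loc}$ to a psh function. If psh functions $u_k$ converge in $L^1_{\rm loc}$ to a psh function $u$, then $\limsup\sup_F(u_k-g)\le\sup_F(u-g)$ for compact $F$ and continuous $g$ (Hartogs' lemma).
\item If $u$ is psh on $V_\C$ and bounded above wherever $\im z$ is bounded, then $\ell\mapsto\sup_{y\in V}u(y-i\ell)$ is convex (three lines theorem).
\item If $g\not\equiv0$ is entire of exponential type on $\C$ and grows at most polynomially on $\R$, then $\int_\R|\log|g(t)||\jb t^{-2}dt<\infty$.
\end{enumerate}

\begin{proposition}[Counting the hyperplanes]\label{prop:count}
Suppose that $U$ has spectrum in $C_b(Q)$, satisfies $U(0)=1$, and annihilates $Y$. Then there are $c_k\in\R$, $T_k\to\infty$, a finite measure $\mu$ and $x\in Q$ such that $\nu(Y-c_k,T_k)\to\mu\otimes dt$ and $2\pi B_Q(\mu,x)\le b$.
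\end{proposition}
\begin{proof}
Put $u_T(z)=T^{-1}\log|U(Tz)|$ and $\nu_T=\nu(Y,T)$. By (a), along a sequence $T\to\infty$ the $u_T$ converge to a psh function $u\le\Phi(-\im z)$. Applying (c) on the line of constant functions gives $\int_{-1}^1|u_T(c)|dc\to0$. Hence $u(c)=0$ for almost every $c\in(-1,1)$, by Hartogs' lemma.

For $w\in V_\C$, let $\Delta_w$ be the Laplacian along the complex lines parallel to $w$. For a test function $\chi\ge0$ on $V_\C$ put
\begin{equation*}
\Theta(a,t)=\int\log|z(a)-t|\,\Delta_w\chi(z)\,dz,
\end{equation*}
where $dz$ is Lebesgue measure. This function is continuous, nonnegative and compactly supported on $\Gamma\times\R$. Distinct points of $Y$ give distinct hyperplanes, so $U$ is divisible by every finite product of the factors $z(a)-\tau$. Therefore
\begin{equation}\label{eq:current}
\int u_T\,\Delta_w\chi\,dz\ge\int\Theta\,d\nu_T .
\end{equation}
Taking $w=1$ and $\chi$ positive on a large ball makes $\Theta$ positive on any prescribed compact set. Thus the $\nu_T$ are locally bounded. We may assume that $\nu_T\to\nu$, and then~\eqref{eq:current} holds for $(u,\nu)$.

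Choose $c$ as in Lemma~\ref{lem:tangent} with $u(c)=0$, and put $\mu=\mu_c$. By~\eqref{eq:rescale}, $\mu\otimes dt$ is a limit of the required form. By scaling, \eqref{eq:current} holds for the pair $(\lambda^{-1}u(c+\lambda z),\nu^{c,\lambda})$. Letting $\lambda\to0$ and using (a), we find a psh function $\tilde u\le\Phi(-\im z)$ with $\tilde u(0)=0$ such that~\eqref{eq:current} holds for $(\tilde u,\mu\otimes dt)$. In one variable, $\int\Delta\log|\zeta-t|\,dt=\Delta(\pi|\im\zeta|)$. It follows that
\begin{equation*}
\tilde u(z)-\pi\int|\im z(a)|\,d\mu(a)
\end{equation*}
is psh. By (b), its supremum over $z\in V-i\ell$ is a convex function of $\ell$. This function vanishes at $0$, so it has a linear minorant $\xi$. Hence $\xi(\ell)+\pi\int|\ell|d\mu\le\Phi(\ell)$. With $\xi'=\xi+\pi\int\delta_a\,d\mu(a)$, this reads
\begin{equation*}
\xi'(\ell)+2\pi\int\ell_-\,d\mu\le\Phi(\ell)\qquad(\ell\in V).
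\end{equation*}
In particular $\xi'\le\Phi$, so $\xi'=\sigma\delta_x$ with $0\le\sigma\le b$ and $x\in Q$. For $\ell>0$ on $Q$, we apply the inequality to $-\ell$ and obtain $2\pi\int\ell_+d\mu\le b\ell(x)$.
\end{proof}

The converse holds after passing to a further limit.

\begin{proposition}[Constructing an annihilator]\label{prop:construct}
Let $Y_k\subset\Gamma\times\R$ be closed, $T_k\to\infty$, and $\nu(Y_k,T_k)\to\mu\otimes dt$, where $\mu$ is carried by a plane $P$. Suppose that $2\pi B_Q(\mu,x)\le b$ for some $x\in Q\cap P$. Then there are $\ell_k\in V$ with $|\ell_k|=o(T_k)$ and a bounded $U$ with spectrum in $C_b(Q\cap P)$ and $U(0)=1$, such that $U$ annihilates the limit of a subsequence of $Y_k-\ell_k$.
\end{proposition}
\begin{proof}
Put $\xi=b\delta_x-\pi\int\delta_a\,d\mu(a)$ and
\begin{equation*}
\Psi(\ell)=\xi(\ell)+\pi\int|\ell|\,d\mu=b\ell(x)+2\pi\int\ell_-\,d\mu .
\end{equation*}
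For $M=\max_Q\ell_+$, the function $M-\ell$ is nonnegative on $Q$, and $(M-\ell)_+\ge\ell_-$. The hypothesis gives $2\pi\int\ell_-d\mu\le b(M-\ell(x))$, that is, $\Psi\le\Phi$.

The function $\int_{-1}^1\log|\zeta-t|\,dt-\pi|\im\zeta|$ is harmonic in the unit disc, so it equals $\re g(\zeta)$ for a holomorphic $g$. Choose $r_0>0$ such that $|z(a)|<1$ for $|z|\le3r_0$ and $a\in\Gamma$. On the ball $|z|<3r_0$ define
\begin{equation*}
F_k(z)=\exp\Bigl[T_k\Bigl(i\xi(z)-\int g(z(a))\,d\mu(a)-z\cdot z\Bigr)\Bigr]\prod_{(a,\tau)\in Y_k,\ |\tau|\le T_k}\Bigl(z(a)-\frac{\tau}{T_k}\Bigr),
\end{equation*}
where $z\cdot z$ is the complex bilinear extension of the squared norm of $V$. The map $(a,t)\mapsto\log|z(a)-t|$ is continuous into $L^1_{\rm loc}$. Hence
\begin{equation}\label{eq:potential}
u_k\coloneqq T_k^{-1}\log|F_k|\ \longrightarrow\ \Psi(-\im z)-|\re z|^2+|\im z|^2\quad\text{in }L^1_{\rm loc}.
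\end{equation}
Let $M_k=u_k(y_k)$ be the maximum of $u_k$ on the real ball $\{y\in V:|y|\le2r_0\}$.

Fix $0<\delta<r_0/2$. For $y,e\in V$ with $|y|\le r_0/2$ and $|e|=1$, consider the subharmonic function
\begin{equation*}
\zeta\mapsto u_k(y+\zeta e)-(\Psi(-e)+2\delta)\im\zeta,\qquad|\re\zeta|\le r_0,\quad0\le\im\zeta\le\delta .
\end{equation*}
It is at most $M_k$ on the lower side of this rectangle. By~\eqref{eq:potential} and Hartogs' lemma, it is at most $-\delta^2+o(1)$ on the other three sides, uniformly in $y$ and $e$. For large $k$ the maximum principle yields
\begin{equation}\label{eq:PL}
u_k(z)\le\max(M_k,-\delta^2/2)+\Psi(-\im z)+2\delta|\im z|\qquad(|\re z|\le r_0/2,\ |\im z|\le\delta).
\end{equation}
Comparing this with~\eqref{eq:potential} near $0$ shows that $\liminf M_k\ge0$. Hartogs' lemma gives $M_k\le-|y_k|^2+o(1)$. Thus $M_k\to0$ and $y_k\to0$.

Now put $U_k(z)=F_k(y_k+z/T_k)/F_k(y_k)$ and $\ell_k=T_ky_k$. By~\eqref{eq:PL}, for each small $\delta$ we eventually have $\log|U_k|\le\Psi(-\im z)+2\delta|\im z|$ on any compact set. A subsequence converges to an entire function with $U(0)=1$ and $|U(z)|\le e^{\Psi(-\im z)}$, and we may assume that $Y_k-\ell_k$ converges. For large $k$, the product contains the factors of all points of $Y_k-\ell_k$ in a given bounded range of heights. So $U$ annihilates the limit.

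Since $\Psi\le\Phi$, the spectrum of $U$ lies in $C_b(Q)$. If $P=\{p=0\}$, then $\Psi(\ell+tp)=\Psi(\ell)$, and $U$ is constant in the direction $p$ by Liouville's theorem. Its spectrum therefore lies in $C_b(Q\cap P)$.
\end{proof}

\section{Sampling Theorem for the Cone-Beam Transform}\label{sec:main}
It remains to pass between annihilators and objects. The first lemma turns an annihilator into a thin oscillating plate that the scan hardly sees.

\begin{lemma}\label{lem:ghost}
Let $Y=\lim Y_n(p_n)$, along a subsequence, be a limit set at $P$. Suppose that a bounded $U\not\equiv0$ with spectrum in $C_b(Q\cap P)$ annihilates $Y$, where $Q$ is compact and convex and meets $P$. For every $\eps>0$ there are smooth $f_n$ supported in $Q_\eps$ such that, along this subsequence,
\begin{equation*}
\|f_n\|_{L^2}=1,\qquad\int_{|\xi|>(b+\eps)n}|\hat f_n|^2\to0,\qquad\Epl_n(f_n)\to0 .
\end{equation*}
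Moreover, $\Eray_n(f_n)\to0$ if
\begin{equation}\label{eq:linear}
\#\{a\in A_n:|p_n(a)|\le R/n\}\le CR\qquad\text{for all }R\ge1\text{ and large }n.
\end{equation}
\end{lemma}
\begin{proof}
We normalize $p_n$ and apply rigid motions tending to the identity. We may then assume that $p_n(x)=-x_d$, where $x=(x',x_d)$, and $Y_n(p_n)=\{(a,na_d)\}$. The functions below are supported in $Q_{3\eps/4}$, so undoing the motions is harmless.

By Liouville's theorem, $U(z)$ depends only on $z|_P=s-v\cdot x'$, and we write it as $U(v,s)$. Fix $x_0\in Q\cap P$. Multiply $U$ by $\iint g(x',\sigma)e^{i\sigma(s-v\cdot x')}dx'd\sigma$, where $g\not\equiv0$ is a test function supported in $|x'-x_0'|<\eps/2$, $\eps/4<\sigma<\eps/2$. The product, again called $U$, is a nonzero Schwartz function that annihilates $Y$. By convexity its spectrum lies in $C_{b+\eps/2}(Q_{\eps/2}\cap P)$, with $\sigma\ge\eps/4$. Consequently
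\begin{equation*}
U(v,s)=\int_0^\infty\sigma^{d-2}\hat\psi(\sigma v,\sigma)e^{i\sigma s}d\sigma=\G\psi((v,1),s)
\end{equation*}
for a Schwartz function $\psi\not\equiv0$ on $\R^d$. Here $\psi$ vanishes unless $(x',0)\in Q_{\eps/2}$, and $\hat\psi$ vanishes unless $\eps/4\le\xi_d\le b+\eps/2$.

Put $f_n(x)=\psi(x',nx_d)$. Then $\|f_n\|^2=\|\psi\|^2/n$, and the spectral tail is $O(n^{-\infty})$. A smooth cutoff to $|x_d|\le\eps/4$ changes $f_n$ by $O(n^{-\infty})$ in every Schwartz seminorm. It therefore suffices to show that the energies of $f_n$ are $o(1/n)$.

We have $\G_af_n(\omega)=0$ for $\omega_d\le0$. For $\omega_d>0$,
\begin{equation*}
\G_af_n(\omega)=n^{d-2}\omega_d^{1-d}\,U(v,v\cdot a'+na_d),\qquad v=n\omega'/\omega_d .
\end{equation*}
On the sphere, $d\omega=n^{1-d}\omega_d^d\,dv$ and $1\le1/\omega_d\le\jb v$. Substituting $s=\omega_d\tilde s/n$ gives
\begin{equation*}
n\Epl_n(f_n)\le\iint\max\bigl\{|U(v,v\cdot a'+na_d)|^2:a\in A_n,\ |v\cdot a'+na_d-\tilde s|\le\jb v\bigr\}\,d\tilde s\,dv .
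\end{equation*}
The integrand has a rapidly decreasing majorant independent of $n$. For fixed $(v,\tilde s)$, the relevant points $(a,na_d)$ stay bounded and accumulate only in $Y$. So the integrand tends to zero, and so does the integral.

Now assume~\eqref{eq:linear}, which implies $\#A_n=O(n)$. Parametrizing the directions by $(\theta,u/n)$, with $\theta\in\Sph^{d-2}$ and $u\in\R$, gives
\begin{equation*}
n\|\D_af_n\|^2_{L^2(\Sph^{d-1})}\le J(a',na_d),\qquad
J(a',\tau)=\iint\Bigl|\int_0^\infty\psi(a'+t\theta,\tau+tu)\,dt\Bigr|^2du\,d\theta .
\end{equation*}
Only bounded $t$ contribute. For $|u|\le c\jb\tau$ with small $c$, the inner integral is therefore $O(\jb\tau^{-2})$. For the other $u$ we integrate by parts twice, using that $\psi$ has Schwartz primitives of all orders in $x_d$. This gives $O(|u|^{-1}\jb\tau^{-1}+u^{-2})$. In both cases the bound is $O(\jb u^{-1}\jb\tau^{-1})$, so $J$ is continuous and $J=O(\jb\tau^{-2})$.

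For $(a,\tau)\in Y$ we have $\G_{(a',\tau)}\psi=0$, and hence $J(a',\tau)=0$ by~\eqref{eq:tuy}. In $\sum_aJ(a',na_d)$, the boundedly many terms with $|na_d|\le R$ thus tend to zero. By~\eqref{eq:linear}, the others add up to $O(1/R)$.
\end{proof}

The second lemma goes in the opposite direction. It needs no bound on the number or the clustering of the sources.

\begin{lemma}\label{lem:blowup}
Let $0<\eps\le1/2$ and $K_\eps\cap\Gamma=\emptyset$. Suppose that, in one of the two energies, no constant $C$ makes~\eqref{eq:sampling} valid for all large $n$. Put $b'=(1+\eps)(b+3\eps)$. Then there are a plane $P$ meeting $K_\eps$ and a function $U$ with spectrum in $C_{b'}(K_\eps\cap P)$ and $U(0)=1$ that annihilates a limit set at $P$.
\end{lemma}
\begin{proof}
Along a subsequence there are $f=f_n$, supported in $K_\eps$ and of norm $1$, whose energies and spectral tails tend to zero. Put $I_n=\int|\xi|^{d-3}|\hat f|^2d\xi$. Since $d\le3$, we have $I_n\gtrsim n^{d-3}$, and the region $|\xi|>(b+\eps)n$ contributes $o(I_n)$.

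\emph{Step 1: removing high frequencies.} Choose a Schwartz function $\varphi$ with compactly supported $\hat\varphi$ such that $\hat\varphi(\sigma(x-a))=1$ for $0\le\sigma\le b+3\eps$, $x\in K_\eps$ and $a\in\Gamma$. Because $K_\eps$ and $\Gamma$ are disjoint, there is $M$ such that $\hat\varphi(\sigma(x-a))=0$ for these $x,a$ and $\sigma\ge M$. Choose smooth compactly supported functions on $[0,\infty)$ as follows:
\begin{equation*}
\chi_0=1\text{ on }[0,b+2\eps],\quad\chi_0=0\text{ on }[b+3\eps,\infty),\quad\chi_0+\chi_1=1\text{ on }[0,M],\quad\chi_2(\sigma)=\sigma\chi_0'(\sigma).
\end{equation*}
For $i=0,1,2$ and all $p\in V$ put
\begin{equation*}
g_i(p)=\int_0^\infty\chi_i(\sigma/n)\,\sigma^{d-2}\int f(x)e^{i\sigma p(x)}dx\,d\sigma .
\end{equation*}
Let $F_a$ be the Fourier transform of $\hat\varphi(y/n)\D_af(y)$. By~\eqref{eq:tuy},
\begin{equation}\label{eq:smooth}
F_a(\omega)=\int\varphi(v)\,\G_af(\omega+v/n)\,dv
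=g_0(\omega,a\cdot\omega)+\int\varphi(v)\,g_1\bigl(\omega+v/n,\,a\cdot(\omega+v/n)\bigr)dv .
\end{equation}
The second equality is exact, because the smoothing inserts the factor $\hat\varphi(\sigma(x-a)/n)$ into the integrals.

\emph{Step 2: averaged estimates.} Let $X$ be the compact set of $p$ with $1\le|\omega|\le1+\eps$ that vanish somewhere on $K_\eps$. It lies in the interior of $X'=\{(b+\eps)/(b+2\eps)\le|\omega|\le2\}$. Plancherel's theorem in $s$ gives
\begin{equation*}
\|g_0\|_{L^2(X')}^2\lesssim I_n,\qquad
\|g_1\|_{L^2(X')}^2+\|g_2\|_{L^2(X')}^2+\|\G f-g_0\|_{L^2(X')}^2=o(I_n).
\end{equation*}
The right side of~\eqref{eq:radon} has squared norm $4\pi I_n$ on $\Sph^{d-1}\times\R$, and it is supported on planes meeting $K_\eps$. By homogeneity, $\|\G f\|^2_{L^2(X)}\gtrsim I_n$. Hence
\begin{equation}\label{eq:lower}
\|g_0\|_{L^2(X)}^2\gtrsim I_n .
\end{equation}
Put $L[g](p)=\int_V|g(p+z/n)|^2\jb z^{-10}dz$. Since $\|g_i\|_\infty\lesssim n^{d-1}$, we have $\int_XL[g_i]\lesssim\|g_i\|^2_{L^2(X')}+n^{3d-11}$. The last term is $o(I_n)$, so
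\begin{equation}\label{eq:local}
\int_XL[g_0]\lesssim I_n,\qquad\int_X\bigl(L[g_1]+L[g_2]\bigr)=o(I_n).
\end{equation}

The local size of the data is measured by
\begin{equation*}
Z_R(p)=\max_{a\in A_n,\ |p(a)|\le R/n}\ \int_{|v|\le R}|F_a(\omega+v/n)|^2dv .
\end{equation*}
We claim that, for each fixed $R$,
\begin{equation}\label{eq:data}
\int_XZ_R=o(I_n).
\end{equation}
Suppose first that $d=3$ and $\Eray_n(f)\to0$. Plancherel's theorem and homogeneity give $\|F_a\|^2_{L^2(\R^3)}\lesssim n\|\D_af\|^2_{L^2(\Sph^2)}$. Therefore $\int_XZ_R\lesssim_Rn^{-1}\sum_a\|F_a\|^2\lesssim\Eray_n(f)$.

In the remaining cases $\Epl_n(f)\to0$, by~\eqref{eq:compare}. Define
\begin{equation*}
G^*(\omega,s)=\max\{|\G_af(\omega)|:a\in A_n,\ |a\cdot\omega-s|\le|\omega|/n\}
\end{equation*}
on $X'$, and $G^*=0$ elsewhere. By homogeneity, $\|G^*\|^2_{L^2}\lesssim n^{d-3}\Epl_n(f)$. Let $p\in X$, $|p(a)|\le R/n$ and $|v|\le R$. Then
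\begin{equation*}
|F_a(\omega+v/n)|\lesssim_R\int\jb w^{-10}|\G_af(\omega+w/n)|\,dw .
\end{equation*}
We split the integral at $|w|=cn$ with small $c$. Since $\G_af$ is homogeneous of degree $1-d$, the outer part is $O(n^{d-10}\|\G_af\|_{L^2(\Sph^{d-1})})$, and $\|\G_af\|_{L^2(\Sph^{d-1})}^2\le n^{d-2}\Epl_n(f)$. In the inner part we use the Cauchy-Schwarz inequality. With $\tilde\omega=\omega+w/n$, we have $|\G_af(\tilde\omega)|\le G^*(\tilde\omega,\tilde s)$ whenever $|\tilde s-a\cdot\tilde\omega|\le1/(2n)$. These points $(\tilde\omega,\tilde s)$ have the form $p+z/n$ with $|z|\lesssim_R\jb w$. Averaging over $\tilde s$ gives $Z_R\lesssim_RL[G^*]+n^{-2}\Epl_n(f)$, and~\eqref{eq:data} follows.

\emph{Step 3: the limit.} By~\eqref{eq:lower}--\eqref{eq:data}, there are $R_n,\lambda_n\to\infty$ and points $p_n=(\omega_n,s_n)\in X$ with $g_0(p_n)\ne0$ at which
\begin{equation}\label{eq:point}
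L[g_0]+\lambda_n\bigl(L[g_1]+L[g_2]+Z_{R_n}\bigr)\le C|g_0|^2 .
\end{equation}
The functions $U_{i,n}(z)=g_i(p_n+z/n)/g_0(p_n)$ have spectra in a fixed compact set. Convolution with a fixed reproducing Schwartz kernel turns~\eqref{eq:point} into pointwise bounds. Thus $U_{0,n}$ and its derivatives are $O(\jb z^5)$, while $U_{1,n}$ and $U_{2,n}$ are $o(1)\jb z^5$. We pass to a subsequence along which $p_n\to p=(\omega,s)$, $U_{0,n}\to U_0$ locally uniformly with all derivatives, and $Y_n(p_n/|\omega_n|)\to Y$. Then $Y$ is a limit set at $P=\{p=0\}$, $U_0(0)=1$, and $U_0$ has spectrum in $C_{b+3\eps}(K_\eps)$.

Differentiating $g_0(tq)$ at $t=1$ gives $q\cdot\nabla g_0(q)=(1-d)g_0(q)-g_2(q)$. Hence
\begin{equation*}
(np_n+z)\cdot\nabla U_{0,n}=(1-d)U_{0,n}-U_{2,n}.
\end{equation*}
Dividing by $n$ yields $p\cdot\nabla U_0=0$. So the spectrum of $U_0$ lies in $C_{b+3\eps}(K_\eps\cap P)$.

Let $(a,\tau)\in Y$, and choose $a_n\in A_n$ with $a_n\to a$ and $-np_n(a_n)\to|\omega|\tau$. Put $z_{n,v}(x)=-np_n(a_n)-v\cdot(x-a_n)$. Then~\eqref{eq:smooth} becomes
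\begin{equation*}
\frac{F_{a_n}(\omega_n+v/n)}{g_0(p_n)}=U_{0,n}(z_{n,v})+\int\varphi(w)\,U_{1,n}(z_{n,v+w})\,dw .
\end{equation*}
By~\eqref{eq:point}, the left side tends to zero in $L^2_{\rm loc}(dv)$. The integral tends to zero locally uniformly. So $U_0$ vanishes on $\{z:z(a)=|\omega|\tau\}$, and $U(z)=U_0(|\omega|z)$ has the required properties.
\end{proof}

\begin{thm}[Sampling theorem for arbitrary sources]\label{thm:main}
Let $d\in\{2,3\}$, let $K\subset\R^d$ be compact and convex, and let $\A$ be a sequence of finite subsets of a compact set disjoint from $K$. Let $b>0$.
\begin{enumerate}[(i)]
\item For $\A$ to be sampling for $(K,b)$ in the plane energy, it is necessary and sufficient that $D_w(\A,K)>b/(2\pi)$.
\item For $\A$ to be sampling for $(K,b)$ in the ray energy, it is sufficient that $D_w(\A,K)>b/(2\pi)$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $2\pi D_w>b$. Choose $\eps\le1/2$ so small that $K_\eps\cap\Gamma=\emptyset$ and $2\pi D_{2\eps}>b'=(1+\eps)(b+3\eps)$. Suppose that~\eqref{eq:sampling} fails in either energy. Lemma~\ref{lem:blowup} and Proposition~\ref{prop:count} give a local distribution $\mu$ at a plane $P$ and $x\in K_\eps\cap P$ with $2\pi B_{K_\eps\cap P}(\mu,x)\le b'$. Since $B_{K_\eps}\le B_{K_\eps\cap P}$, Proposition~\ref{prop:density}(i) yields $2\pi D_{2\eps}\le b'$, a contradiction.

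Let $2\pi D_w\le b$. Proposition~\ref{prop:density}(ii) and Proposition~\ref{prop:construct} give a limit set at a plane $P$ and a bounded nonzero annihilator with spectrum in $C_b(K\cap P)$. By Lemma~\ref{lem:ghost}, \eqref{eq:sampling} fails in the plane energy for every $\eps>0$.
\end{proof}

Part (ii) provides a linear reconstruction. By mollification, \eqref{eq:sampling} extends to $f\in L^2(K)$. Given data $y_a$ with $\sum_a\|y_a-\D_af\|^2\le\delta^2$, let $g\in L^2(K)$ minimize $\sum_a\|\D_ag-y_a\|^2+\int_{|\xi|>bn}|\hat g|^2$. Applying~\eqref{eq:sampling} to $g-f$ gives, for large $n$,
\begin{equation*}
\|g-f\|_{L^2}^2\le4C\Bigl(\delta^2+\int_{|\xi|>bn}|\hat f|^2\Bigr).
\end{equation*}

\section{Sampling Theorems for Source Curves}\label{sec:curves}
Let $\Gamma$ now be a compact embedded $C^1$ curve with finitely many components, with or without endpoints. Denote a unit tangent at $a$ by $e(a)$, and let $m\colon\Gamma\to(0,\infty)$ be continuous. We say that $\A$ \emph{has density $m$} if the $A_n$ are $c/n$-separated for some $c>0$ and
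\begin{equation*}
\lim_{T\to\infty}\limsup_{n\to\infty}\ \sup_I\ \Bigl|\frac{\#(A_n\cap I)}{n\int_Im}-1\Bigr|=0,
\end{equation*}
where $I$ runs over the arcs of length $T/n$. The sources may thus be irregular on the scale of their spacing. A plane $P$ with unit normal $\omega$ is \emph{regular} if it is nowhere tangent to $\Gamma$ and contains no endpoint. For such a plane put
\begin{equation*}
\mu_P=\sum_{a\in\Gamma\cap P}\frac{m(a)}{|e(a)\cdot\omega|}\,\delta_a .
\end{equation*}

\begin{thm}[Sampling theorem for curves]\label{thm:curve}
If $\A$ has density $m$ on $\Gamma$, then
\begin{equation*}
D_w=\lim_{\eps\to0}\beta_\eps,\qquad\beta_\eps\coloneqq\inf\{B_{K_\eps}(\mu_P,x):P\text{ regular},\ x\in K_\eps\cap P\}.
\end{equation*}
In each of the two energies, $\A$ is sampling for $(K,b)$ if and only if $D_w>b/(2\pi)$.
\end{thm}
\begin{proof}
Let $P=\{p=0\}$ be regular. A limit of the sets $Y_n(p)$ lies over the points $a\in\Gamma\cap P$. The heights over $a$ are separated and have uniform density $\mu_P(\{a\})$. Hence $\mu_P$ is a local distribution, and $D_{2\eps}\le\beta_\eps$ by Proposition~\ref{prop:density}(i).

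To prove $\beta_\eps\le D_w$, we may assume $D_w<\infty$. Take $P,\mu,x$ from Proposition~\ref{prop:density}(ii), with $\nu(Y_k,T_k)\to\mu\otimes dt$. The set $Y_k$ has $O(T_k)$ points with $|\tau|\le T_k$. So its heights omit an interval of length $4c$ in that range, with $c>0$ independent of $k$. A shift by $O(T_k)$ does not change $\mu$, so we may take this interval to be $[-2c,2c]$.

Let $P_{k,n}$ be the planes that define $Y_k$. After moving them by $o(1/n)$, they contain no endpoint, and for large $n$ no source is within $c/n$ of them. Every point of $\Gamma$ is within arc length $O(1/n)$ of a source. Hence $|e(a)\cdot\omega|\ge c'>0$ at all $a\in\Gamma\cap P_{k,n}$, with $c'$ independent of $k$. The $P_{k,n}$ are therefore regular, and their intersections with $\Gamma$ are uniformly separated. Passing to subsequences, $\mu_{P_{k,n}}\to\mu_k$ as $n\to\infty$, and then $\mu_k\to\mu_0$.

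From each atom $a$ of $\mu_k$, the curve continues for a fixed length in at least one direction. Thus $Y_k$ has at least $(1-o(1))T_k\mu_k(\{a\})$ points over $a$ with heights in one of the intervals $[0,T_k]$ and $[-T_k,0]$. It follows that $\mu\ge\mu_0$. Choose $P_k'=P_{k,n_k}\to P$ with $\mu_{P_k'}\to\mu_0$, and $x_k\in P_k'$ with $x_k\to x$. The functions $\ell>0$ on $K_\eps$ with $\ell(x_k)=1$ are uniformly bounded, and their limits are positive on $K$. Therefore
\begin{equation*}
\beta_\eps\le\limsup_kB_{K_\eps}(\mu_{P_k'},x_k)\le B_K(\mu_0,x)\le D_w .
\end{equation*}

By Theorem~\ref{thm:main}, only necessity in the ray energy remains. Let $2\pi D_w\le b$ and $\eps>0$. There are a regular $P$ and $x\in K_{\eps/2}\cap P$ with $2\pi B_{K_{\eps/2}}(\mu_P,x)\le b+\eps/2$. Transversality and separation give~\eqref{eq:linear} for every sequence of planes tending to $P$. Now apply Proposition~\ref{prop:construct} and Lemma~\ref{lem:ghost} with $Q=K_{\eps/2}$, bandwidth $b+\eps/2$ and margin $\eps/2$. They show that~\eqref{eq:sampling} fails.
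\end{proof}

In two dimensions the extremal problem is explicit. Let a line $P$ meet $Q$ in a chord $[-l,l]$ with $l>0$, where points of $P$ are identified with their coordinates along it. Let $\mu$ be carried by $P\setminus Q$. By the separation theorem, an affine function on $P$ that is positive on the chord extends to one that is positive on $Q$. On $P$ it is a positive combination of $l+a$ and $l-a$. Since $\ell\mapsto\int\ell_+d\mu$ is sublinear, we obtain, with $0/0=0$,
\begin{equation}\label{eq:chord}
\min_{|x|\le l}B_Q(\mu,x)=\min_{|x|\le l}\max\Bigl(\int_{a>0}\frac{l+a}{l+x}\,d\mu,\ \int_{a<0}\frac{l-a}{l-x}\,d\mu\Bigr)=\int\frac{l+|a|}{2l}\,d\mu .
\end{equation}

\begin{thm}[Number of fan-beam views]\label{thm:fan}
Let $d=2$, let $K$ be the disc $|x|\le\rho$, and let $r>\rho>0$.
\begin{enumerate}[(i)]
\item If $\A$ has constant density $N/(2\pi r)$ on the circle $|a|=r$, then $2\pi D_w=N(1/\rho+1/r)$.
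\item If $\A$ is any scan in a compact subset of $\{|a|\ge r\}$ and $N=\liminf\#A_n/n<\infty$, then $2\pi D_w\le N(1/\rho+1/r)$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let a line cut $K_\eps$ and the circle in chords of half-lengths $l$ and $L$. Then $\mu_P$ has two atoms of mass $N/(2\pi L)$, and~\eqref{eq:chord} equals $(N/2\pi)(1/l+1/L)$. For $l=0$ the value of $B_{K_\eps}$ is infinite. The minimum is attained by the central lines, and Theorem~\ref{thm:curve} applies.

(ii) Along a subsequence, $n^{-1}\sum_{A_n}\delta_a$ converges to a measure $\alpha$ of mass $N$. Lift $\alpha$ to $\Gamma\times\R$ by $a\mapsto(a,\arg a)$, using all determinations of the argument modulo $\pi$. Lemma~\ref{lem:tangent} gives an angle $c$ with $\mu_c(\Gamma)\le N/\pi$. The measure $\mu_c$ is carried by the central line $P=\{p=0\}$ at this angle, where $p$ is normalized.

We have $-p(a)=\pm|a|\sin(\arg a-c)$, with a fixed sign near each half of $P$. Hence $\nu(Y_n(p),\lambda_nn)\to\mu\otimes dt$ if $\lambda_n\to0$ slowly enough, where $d\mu=d\mu_c/|a|$. By~\eqref{eq:chord},
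\begin{equation*}
2\pi\min_xB_K(\mu,x)=\pi\int\Bigl(\frac1{|a|}+\frac1\rho\Bigr)d\mu_c\le N\Bigl(\frac1r+\frac1\rho\Bigr).
\end{equation*}
Let $b$ exceed the right side, and apply Proposition~\ref{prop:construct} to the sets $Y_n(p)$. Since $|\ell_n|=o(n)$, the annihilated set is a limit set at $P$. By Lemma~\ref{lem:ghost}, $\A$ is not sampling for $(K,b)$ in the plane energy. Theorem~\ref{thm:main} gives $2\pi D_w\le b$.
\end{proof}

Thus bandwidth $\Omega$ requires asymptotically $\Omega r\rho/(r+\rho)$ equispaced views, half the number in the standard lattice. In the plane energy, no bounded placement of sources at distance at least $r$ does with fewer.

\begin{thm}[Number of helical views]\label{thm:helix}
Let $0<\rho<r$ and $0<h\le r/3$. Let $K$ be a compact convex subset of the cylinder $x_1^2+x_2^2\le\rho^2$ that contains $(\pm\rho,0,0)$. Let $\A$ have the constant density $m=N/(2\pi\sqrt{r^2+h^2})$, that is, about $Nn$ views per turn, on
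\begin{equation*}
\Gamma=\{(r\cos t,r\sin t,ht):|t|\le t_0\}.
\end{equation*}
If $t_0$ is sufficiently large in terms of $K$, $r$ and $h$, then $2\pi D_w$ is given by~\eqref{eq:helix}.
\end{thm}
\begin{proof}
Put $g(\kappa)=\frac N{2\pi h}\sqrt{1+\kappa^2h^2/r^2}\big/(1+\kappa)$. This function decreases on $[0,r^2/h^2]$, which contains $[0,\kappa_*]$. We must show that $D_w=g(\kappa_*)(r+\rho)/(2\rho)$. After a shift of $t$, a plane of slope $\kappa h/r$ meets the infinite helix at the roots of an equation $t+\kappa\sin t=c$. A simple root $t$ has the weight $g(\kappa)(1+\kappa)/|1+\kappa\cos t|\ge g(\kappa)$ in $\mu_P$.

For $\kappa<\kappa_*$, the plane $x_3=-\kappa hx_2/r$ meets the helix only at $a=(r,0,0)$, with weight $g(\kappa)$. Put $x=(\rho,0,0)$ and $\lambda=(r+\rho)/(2\rho)$. For $\ell>0$ on $K$ we have $\ell(a)=\lambda\ell(x)-(\lambda-1)\ell(-x)\le\lambda\ell(x)$. Letting $\kappa\uparrow\kappa_*$ in Theorem~\ref{thm:curve} gives the upper bound.

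For the lower bound, let $\eps\le(r-\rho)/2$ and $\tilde\rho=\rho+\eps$. Let $P$ be regular with $k$ intersections, and let $x\in K_\eps\cap P$. We test with $\ell_\theta(y)=\tilde\rho+y_1\cos\theta+y_2\sin\theta$, which is nonnegative on $K_\eps$. The mean of $\ell_\theta(x)$ over $\theta$ is $\tilde\rho$. For $a\in\Gamma$, the mean of $\ell_\theta(a)_+$ is at least $(r+\tilde\rho)/\pi$. If $k=1$, we can instead point $\theta$ at the intersection and use $\ell_\theta(x)\le2\tilde\rho$. Hence
\begin{equation*}
B_{K_\eps}(\mu_P,x)\ge c_k\,\mu_P(\Gamma)\,\frac{r+\tilde\rho}{2\tilde\rho},\qquad c_1=1,\quad c_k=2/\pi\ \ (k\ge2).
\end{equation*}
It suffices to show that $k\ge1$ and $c_k\mu_P(\Gamma)\ge g(\kappa_*)$.

Every weight is at least $m$. Fix $k_0$ turns of the helix, where $2k_0m/\pi\ge g(\kappa_*)$. There is $\kappa_1>\kappa_*$ such that every plane meeting $K_{(r-\rho)/2}$ that is vertical or has $\kappa>\kappa_1$ crosses each of these turns. This settles such planes. Choose $t_0$ so that $\Gamma$ contains these turns, and so that its interior contains all intersections of the infinite helix with the remaining planes meeting $K_{(r-\rho)/2}$.

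For those planes, $k\ge1$ and $\mu_P(\Gamma)\ge kg(\kappa)$. If $\kappa\le\kappa_*$, the claim follows from $c_kk\ge1$. Let $\kappa>\kappa_*$. Then $t+\kappa\sin t$ is negative somewhere in $(\pi,2\pi)$, and by symmetry it exceeds $2\pi$ somewhere in $(0,\pi)$. So it takes every value at least three times. In addition, $t+\kappa\sin t-c$ alternates in sign on the points of $\pi/2+\pi\mathbb Z$ with $|t-c|<\kappa$. Thus $k\ge\max(3,2\kappa/\pi-2)\ge(1+\kappa)/3$. Since $2/(3\pi)>1/(1+\kappa_*)$, we obtain $c_kkg(\kappa)\ge g(\kappa_*)$.
\end{proof}

\section{Conclusion}
For complete views of a convex region, the wedge density is the asymptotic resolution limit of a discrete scan in the plane energy. Reconstruction below this limit is also stable with respect to $L^2$-noise in the raw views. Above it, a thin oscillating plate escapes detection in the plane energy, and for the source curves of Section~\ref{sec:curves} in the raw views as well. For the long helix of Theorem~\ref{thm:helix}, the limit is set by the steepest planes that meet the trajectory only once.

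The constant in~\eqref{eq:sampling} comes from a compactness argument and is not explicit. Necessity in the ray energy has been proved only for sources with a density on a curve. Truncated views and undersampled detectors are not covered.

\end{document}
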